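# Causal Transformers Need Nearly Linear Chains of Thought to Recognize Context-Free Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether Transformers can process hierarchical structure is one of the oldest questions about the architecture. For general multi-layer softmax models, the known obstacles to context-free recognition rest on unproved conjectures in circuit complexity. We give unconditional obstacles for causal (decoder-only) models. There is a fixed one-counter language on which every constant-depth Transformer of subpolynomial size needs $N^{1-o(1)}$ steps of deterministic chain of thought, while $O(N)$ steps suffice. There is also an unambiguous grammar with fifteen rules for which, without chain of thought, polylogarithmic size requires depth $\Omega(\sqrt{\log N/\log\log N})$, even on average. Analogous bounds hold for nearest neighbor search when each vector spans many tokens. The results allow arbitrary feedforward maps, arbitrary positional encodings and interleaved recurrent layers. The main tool is a discrepancy bound that removes one round of attention for each level of a random forest.

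## 1 Introduction

Language models are trained on text and code, whose syntax is usually described by context-free grammars. It is therefore natural to ask what resources a Transformer needs to decide whether a string is grammatical.

Bhattamishra, Hahn, Blunsom and Kanade [5] showed that a one-layer Transformer needs nearly linear size even for bounded Dyck languages. They also showed that two small layers can perform nearest neighbor search, and they left lower bounds beyond one layer open. Bounded Dyck languages cannot supply such bounds, since two layers suffice for them [21].

Chen, Peng and Wu [8] later proved lower bounds for causal Transformers of every constant depth. Their task, a composition of functions, becomes easy once the model may generate a few intermediate tokens. For context-free languages, impossibility is still derived from the conjecture $\mathsf{TC}^0\ne\mathsf{NC}^1$ [10]. Can it be proved outright, and does it survive when the model reasons before it answers?

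**Our Contributions.** We answer both questions positively for causal models. Write $N$ for the input length, $L$ for the depth and $T$ for the number of generated tokens. The size $W$ is essentially the number of bits that the attention heads of one layer deliver to one position.

**(i) Chain of thought.** For a fixed one-counter language,
$$T+1\ \ge\ N/(LW)^{2^{O(L)}}$$
(Theorem 1). At constant depth and polylogarithmic size, this determines the required chain of thought up to polylogarithmic factors. Such a model needs almost as many steps as a sequential parser.

**(ii) Depth.** For a fixed unambiguous grammar and $T=0$, we prove $LW\ge N^{\Omega(1/L^2)}$ (Theorem 2). Smaller models do little better than guessing.

**(iii) Nearest neighbors.** Both bounds hold for nearest neighbor search with one bit per token, with the dimension in place of $N$ (Theorem 3).

**Our Techniques.** Membership in our languages has short witnesses, and short witnesses rule out small discrepancy for the membership function itself. We instead attach hidden labels to the nodes of a forest. The labels almost always record reachability correctly. Nevertheless, their parities have exponentially small correlation with everything a shallow model can observe.

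We prove this one level at a time. Causality lets a Cauchy–Schwarz step discard all factors that depend only on earlier text, and the remaining factor sees that text through one fewer round of attention. The correlation is small enough to sum over every possible chain of thought.

### 1.1 Related Work

**Formal languages.** Hahn [9] proved unconditional limitations for hard attention and for soft attention under smoothness assumptions. Log-precision Transformers of constant depth lie in $\mathsf{TC}^0$ [12], which gives conditional limitations through Barrington's theorem [4]. Jerad et al. [10] recognize every context-free language with $O(\log N)$ looped layers and $O(N^6)$ padding tokens.

**Lower bounds.** Communication arguments for one layer appear in [5, 15, 17]. Lower bounds on chain of thought are known for one layer [3, 15] and for unique hard attention [1]. Chen, Peng and Wu [8] proved that $L$ causal layers need size $N^{2^{-4L}}$ for function composition, and Ye et al. [22] extended their method to hybrid models. Theorem 2 uses their induction on indistinguishable inputs, with a different task and tighter accounting. Theorem 1 needs a different argument.

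**Borrowed tools.** Removing players by Cauchy–Schwarz is due to Babai, Nisan and Szegedy [2]. Viola and Wigderson [19] analyzed trees level by level in one-way multiparty communication. Our selection gadget comes from the pattern matrix method [18] and its multiparty forms [7, 11]. Passing from a parity of many disjunctions to a deterministic lower bound follows Rao and Yehudayoff [16].

## 2 Definitions

Logarithms are base two, $N\ge2$, and $C$ denotes a sufficiently large absolute constant. Models may depend on $N$.

**Transformers.** A layer has $H$ heads of dimension $m$, and position $t$ attends to positions $1,\dots,t$. We use the finite-precision softmax of [5]. Logits and values are $p$-bit fixed-point numbers. The largest logit is subtracted, and the exponentials and attention weights are rounded to $p$ bits. Unique and averaging hard attention are also allowed. The *size* is
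$$W=mH(p+\lceil\log N\rceil).$$

Embeddings and position-wise maps are arbitrary, and the residual stream may have any dimension. Any layer may be replaced by a left-to-right recurrent layer with an arbitrary transition function and a $W$-bit state.

**Chain of thought.** After the input, the model generates $T$ more positions and then answers. The input at each new position is an arbitrary function of the activations at the preceding one. This includes ordinary tokens, padding and continuous thoughts. Decoding is deterministic unless stated otherwise. We assume $T\le N$, as our bounds are trivial otherwise.

**Scan networks.** The proofs use a more general model, in which every position runs its own small recurrent computation over the past.

An *$(R,B)$-scan network* has $R$ rounds. The state $h_t^0$ of an input position is its symbol. In round $r$, position $t$ starts with the *register* $\alpha_0=0^B$ and computes
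$$\alpha_u=g^r_{t,u}(\alpha_{u-1},h_u^{r-1},h_t^{r-1})\in\{0,1\}^B\quad(1\le u\le t),\qquad h_t^r=(h_t^{r-1},\alpha_t).$$
The functions $g^r_{t,u}$ are arbitrary. For $t\ge N$, the state $h_{t+1}^0$ is any function of $h_t^R$. The answer is a function of $h^R_{N+T}$.

**Lemma 1.** *An $L$-layer causal Transformer of size $W$ is simulated by a $(3L,3W)$-scan network with the same number of generated positions.*

*Proof.* Inductively, the activations at a position are a function of its state. For an attention layer, the first round finds the largest logit of each head. The second finds the normalizing sums, and the third finds the weighted sums of values. Each register holds at most $mH$ numbers of at most $3(p+\lceil\log N\rceil)$ bits. Hard attention is handled in the same way, and a recurrent layer is a single scan. ∎

## 3 A One-Counter Language and Chain of Thought

**Task Description.** Let $\Gamma$ consist of $0$, $1$ and the separator "$;$". Define
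$$\mathsf{Link}=\{u\#v:\ u,v\in\Gamma^*,\ u\text{ has as many separators as }v\text{ has bits}\},$$
$$\mathsf{Reach}=\Gamma^*\,1\,(\mathsf{Link}\;1)^*\,\Gamma^*.$$
A nondeterministic automaton with one counter recognizes $\mathsf{Reach}$, so the language is context-free.

A word describes a forest, deepest level first. The symbol $\#$ separates levels, and "$;$" separates the nodes of a level. The node with $g$ separators to its right hangs below the bit of the next level with $g$ bits to its left. A word belongs to $\mathsf{Reach}$ exactly when some path of ones crosses all levels. For example, `1;0#01` belongs and `1;0#10` does not.

**Theorem 1.** *If an $L$-layer causal Transformer of size $W$ decides $\mathsf{Reach}$ on all words of length $N$ with $T$ steps of chain of thought, then*
$$T+1\ \ge\ \frac{N}{(LW)^{C^L}}.$$
*If decoding is randomized, with error at most $1/3$ on every word, then $\big((T+1)LW\big)^{C^L}\ge N$.*

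The proof is in Appendix B. For the first bound, the hard inputs consist of $T+1$ trees whose size depends only on $L$ and $W$.

**Discussion.** The language can be decided in linear time. While reading a level, push one flag per node, recording whether a path of ones leads from it to the first level. In the next level, each bit pops its flag while the new flags go on a second stack.

Merrill and Sabharwal [13] show that a fixed log-precision decoder with averaging hard attention simulates a linear-time multitape Turing machine in $O(N)$ steps. So the first bound is optimal up to polylogarithmic factors at constant depth and polylogarithmic size. At that size, it remains $N^{1-o(1)}$ for depths up to a small constant times $\log\log N$.

## 4 Depth Lower Bounds for an Unambiguous Grammar

**Task Description.** Let $\mathsf{Stack}$ be generated from $Z_0$ by the following rules, where $c\in\{0,1\}$ and the terminals are $0,1,\mathtt i,\mathtt e,\mathtt f$:
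$$Z_c\to Z_cZ_0\,0\ \mid\ Z_cZ_1\,1\ \mid\ Z_cK\,\mathtt e\ \mid\ Z_c\,\mathtt f,\qquad Z_0\to\mathtt i,\qquad Z_1\to K\,\mathtt i,$$
$$K\to K0\ \mid\ K1\ \mid\ KKK\,\mathtt i\ \mid\ \mathtt e\ \mid\ \mathtt f.$$
A rule is determined by its left side and its final terminal, so the grammar is unambiguous.

Read from right to left, a word is a program acting on a stack of bits. A digit is pushed. The conditional $\mathtt i\,P\,\mathtt e\,P'\,\mathtt f$ pops a bit, and runs $P$ on $0$ and $P'$ on $1$. The nonterminal $K$ skips the other branch.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $N\ge(LW/\varepsilon)^{CL^2}$. There is a distribution on words of length $N$ on which every $L$-layer causal Transformer of size $W$, without chain of thought, decides $\mathsf{Stack}$ with accuracy below $(1+\varepsilon)/2$.*

*In particular, recognition at polylogarithmic size requires $L=\Omega(\sqrt{\log N/\log\log N})$.*

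The proof is in Appendix C. The hard programs perform successive table lookups, each addressed by the top of the stack. For each table in turn, we find many choices that later positions cannot yet distinguish. In the end there are more possible stacks than the messages from the largest table can serve.

**Discussion.** These programs use stack height $O(\log N)$. A recurrent model with $O(\log N)$ bits therefore solves them if it reads backwards.

## 5 Nearest Neighbors with Long Vectors

**Task Description.** The input lists $d$ labelled vectors in $\{0,1\}^d$ of equal Hamming weight, followed by a query in $\{0,1\}^d$. Each bit occupies one token. The model must return the binary label of a nearest stored vector. All nearest vectors are promised to have the same label.

**Theorem 3.** *An $L$-layer causal Transformer of size $W$ that solves this task with $T$ steps of chain of thought satisfies $T+1\ge d/(LW)^{C^L}$. If $T=0$, it also satisfies $(LW)^{CL^2}\ge d$.*

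The two-layer construction of [5] places each vector in one token. Theorem 3 shows that no constant depth suffices when the dimension is superpolynomial in the size. The reduction, given in Appendix D, also yields both lower bounds for one language.

**Corollary 4.** *There is a linear context-free language for which Theorems 1 and 2 hold with $\sqrt N$ in place of $N$ in their inequalities.*

## 6 Discussion and Final Remarks

Small causal Transformers of constant depth cannot recognize all context-free languages, and the proof needs no complexity assumption. Larger feedforward networks, better positional encodings and small recurrent layers do not remove the obstacle. For $\mathsf{Reach}$, deterministic chain of thought removes it only at nearly linear length.

**Limitations.** The proofs use the causal mask and finite-precision attention. They do not settle the question of [5] for unmasked models. They also do not give a task that a small left-to-right recurrent model solves and all shallow Transformers fail.

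The loss in Theorem 1 is doubly exponential in depth, and its bound for randomized decoding is polynomial rather than nearly linear. We do not know whether Theorem 2 extends to nearly logarithmic depth. The constants are too large to give predictions at practical lengths.

## A Clarifications

**(1)** *Why do these results not separate circuit classes?*

At any fixed depth, the hard instances are decided by polynomial-size DNF formulas. The difficulty comes from the order of the input. Early positions cannot see the later blocks, and the later blocks have too few positions to collect what they need.

**(2)** *Do the results follow from [8] by a reduction?*

Encoding function composition in a grammar would give a weaker, worst-case form of Theorem 2. It cannot give Theorem 1, because a short chain of thought evaluates the composition one lookup at a time.

## B Proof of Theorem 1

For a bit vector $z$ and a set $S$ of coordinates, write $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$.

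### B.1 Two locally identical distributions

The next lemma is a weak dual form of the approximate degree bound for OR [6, 14]. The reweighting in its proof is a standard moment-matching device [20].

**Lemma 2.** *Let $k\ge2$ be an integer and $s=k^5$. There are distributions $\mu^0,\mu^1$ on $\{0,1\}^s$ that have the same marginal on every set of at most $k$ coordinates and satisfy*
$$\Pr_{u\sim\mu^c}[\mathrm{OR}(u)\ne c]\le1/k\qquad(c=0,1).$$

*Proof.* For $0\le i<2k$, put
$$\theta_i=k^{-4}+(1-k^{-4})\sin^2\frac{\pi i}{2k}.$$
For $0\le e<k$, the power $\theta_i^e$ is a trigonometric polynomial of degree less than $k$ in $\pi i/k$. Orthogonality of the $2k$-th roots of unity gives
$$\sum_{i\text{ even}}\theta_i^e=\sum_{i\text{ odd}}\theta_i^e.\tag{1}$$

Let $Z=\sum_{i\text{ even}}1/\theta_i$, so $Z\ge1/\theta_0=k^4$. Both distributions choose a number $\theta$ and then draw $s$ independent bits of mean $\theta$.

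- For $\mu^1$, choose $\theta_i$ with probability $1/(Z\theta_i)$ for each even $i$.
- For $\mu^0$, choose $\theta_i$ with probability $1/(Z\theta_i)$ for each odd $i$, and otherwise choose $0$.

For odd $i$ we have $\theta_i\ge\sin^2(\pi/2k)\ge k^{-2}$. The odd indices thus have total probability at most $k\cdot k^2/k^4=1/k$. So $\mu^0$ is well defined and has the required error. Under $\mu^1$, the zero vector has probability at most $(1-k^{-4})^{k^5}\le1/k$.

By (1), the first $k$ moments of $\theta$ agree. These moments determine all marginals on at most $k$ coordinates. ∎

### B.2 The hard distribution

Fix an $(R,B)$-scan network and integers $\kappa\ge2R^2B$ and $n_0\ge1$. Set
$$k_j=(20\kappa)^{11^j},\qquad s_j=k_j^5,\qquad n_{j+1}=n_js_j^2.$$
Since $k_{j+1}=k_js_j^2$, we have
$$k_jn_0=20\kappa n_j.\tag{2}$$

Consider a forest of depth $R$ with $n_0$ roots. A node at depth $j<R$ has $s_j$ *slots*, each containing $s_j$ children. There are thus $n_j$ nodes at depth $j$.

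An instance selects one child in every slot and assigns a bit to every leaf. Let $x_j$ list the selections made at depth $j<R$, and let $x_R$ list the leaf bits. The *value* of a leaf is its bit. The value of any other node is the OR of the values of its selected children. The *forest problem* asks whether some root has value $1$.

Given *labels* $z\in\{0,1\}^{n_j}$ for the nodes at depth $j<R$, generate the next level as follows. All random choices are independent.

1. For each node $v$, draw $u_v\sim\mu^{z_v}$, using Lemma 2 with $k=k_j$.
2. In each slot, select a uniformly random child.
3. Give the child selected in slot $i$ of $v$ the label $u_{v,i}$. Give every unselected child a uniformly random label.

Continue to the leaves, whose labels are their bits. Denote the resulting law of $(x_R,\dots,x_j)$ by $P_j(z)$. For $j=R$ it is the point mass at $z$.

Fix one tree and the label of its root. By (2), the probability that some inner node $v$ of this tree has a label different from $\mathrm{OR}(u_v)$ is at most
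$$\sum_{j<R}\frac{n_j}{n_0k_j}=\frac{R}{20\kappa}\le\frac1{20}.$$
Consequently, for either choice of its label,
$$\Pr[\text{the value of a root equals its label}]\ge0.95.\tag{3}$$

An *admissible encoding* is a string $X_RX_{R-1}\cdots X_0$ followed by one fixed symbol. Each block $X_j$ has a fixed length and depends only on $x_j$. We require $|X_j|\le2n_{j+1}$ for $j<R$, and place no bound on $|X_R|$. The final symbol and the $T$ generated positions form block $-1$. Fix such an encoding.

### B.3 Tests

Let $H_i^r$ be the list of states of block $i$ after round $r$, with $H_i^{-1}$ empty. For $0\le j\le R$, a *level-$j$ test* is a product
$$\Phi=\prod_{i=j}^R\phi_i\big(H_i^{R-1-j}\big),$$
where each $\phi_i$ takes values in $[-1,1]$. By causality it is a function of $(x_R,\dots,x_j)$. A product of level-$j$ tests is a level-$j$ test, and level-$R$ tests are constants.

**Lemma 3.** *Let $-1\le j<R$, and let $\psi$ be a function of $H_j^{R-1-j}$ with values in $[-1,1]$. If $j\ge0$, fix $x_j$. As a function of $(x_R,\dots,x_{j+1})$, $\psi$ is a sum of at most $2^{c_j}$ level-$(j+1)$ tests, where*
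$$c_{-1}=\kappa(T+1),\qquad c_j=\kappa n_{j+1}\quad(j\ge0).$$

*Proof.* Put $r=R-1-j$. Consider every scan performed by a position of block $j$ in rounds $1,\dots,r$. A *transcript* lists, for each such scan, its register at the end of each earlier block. Its length is at most $2n_{j+1}R^2B$ for $j\ge0$, and at most $(T+1)R(R+1)B$ for $j=-1$. In both cases this is at most $c_j$.

A candidate transcript $\tau$ specifies the register with which each scan enters block $j$. The input symbols of that block are fixed. Hence $\tau$ determines claimed states for all its positions through round $r$, including any generated positions. It also determines a claimed value $\psi_\tau$.

For an earlier block $i$, let $\phi_{i,\tau}$ be the indicator of the following condition: every scan, run with the claimed state of the scanning position, takes its claimed register on entering block $i$ to its claimed register on leaving it. The register entering the first block is $0^B$. For fixed $\tau$, this condition depends only on $H_i^{r-1}$.

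The true transcript passes all these checks. Conversely, a transcript that passes them is the true one, by induction over positions, then rounds, then blocks. Therefore
$$\psi=\sum_\tau\psi_\tau\prod_{i>j}\phi_{i,\tau}(H_i^{r-1}).$$
Each summand is a level-$(j+1)$ test. ∎

### B.4 The correlation bound

**Lemma 4.** *Let $0\le j\le R$. For every set $S$ of at least $n_0$ nodes at depth $j$ and every level-$j$ test $\Phi$,*
$$\Big|\mathbb E_z\big[\chi_S(z)\,\mathbb E_{P_j(z)}\Phi\big]\Big|\le2^{-4\kappa n_j},$$
*where $z\in\{0,1\}^{n_j}$ is uniform.*

*Proof.* We use downward induction on $j$. For $j=R$, the test is constant and $S$ is nonempty, so the expectation is zero.

Let $j<R$, and call the expectation $\Delta$. Put $s=s_j$, let $M=n_js$ be the number of slots at depth $j$, and let $D=k_jn_0=20\kappa n_j$.

**Changing the measure.** For $u=(u_v)_v\in\{0,1\}^M$, define
$$F(u)=2^M\prod_{v\in S}\frac{\mu^0(u_v)-\mu^1(u_v)}2\prod_{v\notin S}\frac{\mu^0(u_v)+\mu^1(u_v)}2.$$
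Under uniform $u$ we have $\mathbb E|F|\le1$, so every Fourier coefficient satisfies $|\widehat F(A)|\le1$. By Lemma 2, $\widehat F(A)$ vanishes unless $A$ contains more than $k_j$ slots of each $v\in S$. In particular,
$$\widehat F(A)\ne0\ \Longrightarrow\ |A|\ge D.\tag{4}$$

Write $x=x_j$ and $a=(x_R,\dots,x_{j+1})$. Let $y$ denote the labels at depth $j+1$, and $y|_x$ the labels of the selected children. By causality, $\Phi=\phi(a)\psi(a,x)$, where $\psi$ is the factor of block $j$ and $\phi$ is the product of the others. Summing over $z$ gives
$$\Delta=\mathbb E_y\,\mathbb E_{a\sim P_{j+1}(y)}\Big[\phi(a)\,\mathbb E_x\big[F(y|_x)\psi(a,x)\big]\Big],$$
where now $x$ and $y$ are independent and uniform.

Cauchy–Schwarz removes $\phi$. With $x'$ an independent copy of $x$,
$$\Delta^2\le\mathbb E_{x,x'}I(x,x'),$$
$$I(x,x')=\mathbb E_y\Big[F(y|_x)F(y|_{x'})\,\mathbb E_{a\sim P_{j+1}(y)}\big[\psi(a,x)\psi(a,x')\big]\Big].$$
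Let $J$ be the set of slots in which $x$ and $x'$ select the same child.

**Few coincidences.** Suppose $|J|\le D/2$. Write $x(A)$ for the children that $x$ selects in the slots of $A$. Then
$$F(y|_x)F(y|_{x'})=\sum_{A,A'}\widehat F(A)\widehat F(A')\,\chi_{x(A)\triangle x'(A')}(y).$$
There are at most $4^M$ terms. By (4), each nonzero term has
$$|x(A)\triangle x'(A')|\ge2D-2|J|\ge D\ge n_0.$$

By Lemma 3, $\psi(\cdot,x)\psi(\cdot,x')$ is a sum of at most $2^{2\kappa n_{j+1}}$ level-$(j+1)$ tests. The induction hypothesis gives
$$|I(x,x')|\le4^M\,2^{2\kappa n_{j+1}}\,2^{-4\kappa n_{j+1}}=2^{n_j(2s-2\kappa s^2)}\le2^{-9\kappa n_j}.$$

**Many coincidences.** Let $G(u_J)=\mathbb E\big[|F(u)|\ \big|\ u_J\big]$. This function is nonnegative and has mean at most $1$, so it is at most $2^{|J|}$ everywhere. Given their shared bits, $y|_x$ and $y|_{x'}$ are independent. Hence
$$|I(x,x')|\le\mathbb E\,G^2\le2^{|J|}.$$

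The variable $|J|$ is binomial with parameters $M$ and $1/s$. Thus
$$\mathbb E\big[2^{|J|}\mathbf 1_{|J|>D/2}\big]\le2^{-D}\,\mathbb E\,8^{|J|}=2^{-D}(1+7/s)^M\le2^{-20\kappa n_j}e^{7n_j}\le2^{-9\kappa n_j}.$$

Adding the two cases gives $\Delta^2\le2\cdot2^{-9\kappa n_j}\le2^{-8\kappa n_j}$. ∎

### B.5 From correlation to recognition

**Lemma 5.** *Consider $(R,B)$-scan networks with $T$ generated positions, under any admissible encoding.*

*(a) For $n_0=T+1$ and $\kappa=2R^2B$, no such network solves the forest problem.*

*(b) For $n_0=1$ and $\kappa=2R^2B(T+1)$, no distribution over such networks solves it with error at most $1/3$ on every instance.*

*Proof.* Draw uniform root labels $z$ and an instance from $P_0(z)$. Let $S$ be the set of all roots.

(a) Suppose the network is correct, and let $\psi$ be the indicator that it rejects. Then $\psi=1$ exactly when every root has value $0$. The trees are independent, so (3) gives
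$$\mathbb E[\chi_S(z)\psi]\ge\Big(\frac{0.95-0.05}2\Big)^{n_0}>4^{-n_0}.$$
Lemmas 3 and 4 bound the same expectation by $2^{\kappa n_0}2^{-4\kappa n_0}\le8^{-n_0}$. This is a contradiction.

(b) By (3), the answer would equal the root label with probability at least $0.95\cdot2/3$. Their $\pm1$ versions would then have correlation greater than $1/4$. For each deterministic network, the transcript of block $-1$ has at most $(T+1)R(R+1)B\le\kappa$ bits. The expansion in Lemma 3 therefore has at most $2^\kappa$ terms, and Lemma 4 bounds the correlation by $2^{-3\kappa}<1/4$. Averaging gives a contradiction. ∎

*Proof of Theorem 1.* Apply Lemma 1, with $R=3L$ and $B=3W$.

Write each leaf as its bit. Write each inner node as a string with one bit per child, equal to $1$ exactly for the selected children. Separate nodes by "$;$" and levels by $\#$, with the leaves first. Order the levels from the roots downward, so that the $g$-th node from the right at depth $j+1$ corresponds to the $g$-th bit from the left at depth $j$. Append a final "$;$".

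This encoding is admissible, since $|X_j|\le n_{j+1}+n_j$ for $j<R$. The word belongs to $\mathsf{Reach}$ exactly when some root has value $1$. By (2), its length is at most
$$6n_R\le n_0k_R=n_0(20\kappa)^{11^R}.$$
Leading zeros extend it to any larger length without affecting membership or admissibility.

A correct model must therefore have $N<n_0(20\kappa)^{11^R}$, with the parameters of the relevant part of Lemma 5. Substituting them gives both claims. ∎

## C Proof of Theorem 2

### C.1 Stacked lookup

Fix positive integers $R,B,\ell$ and $0<\varepsilon\le1$. Put $\delta=1/\lceil4R/\varepsilon\rceil$, and let $\lambda=2^a$ be the least power of two with
$$\lambda\ge6R^2B\ell/\delta^4.\tag{5}$$
Set $b=Ra$ and $Q=2^b=\lambda^R$. In this appendix, let
$$n_0=1,\qquad n_j=(Q\lambda)^{j-1}\quad(1\le j\le R+1).$$
In particular, $n_{R+1}=Q^{R+1}$.

For $0\le j\le R$, let $x_j$ be a table of $n_j$ entries with $b$ bits each. Let $x_{R+1}$ be a table of $n_{R+1}$ bits. Starting from the single entry $\sigma_0$ of $x_0$, define
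$$\sigma_j=x_j\big[\text{first }\log n_j\text{ bits of }\sigma_{j-1}\big]\circ\sigma_{j-1}\qquad(1\le j\le R),$$
where $\circ$ is concatenation. The address exists because $(j-1)(b+a)\le jb$. The answer is $f=x_{R+1}[\sigma_R]$.

**Lemma 6.** *Encode the tables as $X_{R+1}\cdots X_0$, where each $X_j$ has a fixed positive length and depends only on $x_j$. Suppose $|X_j|\le\ell n_j$ for $j\le R$. On uniformly random tables, every $(R,B)$-scan network with $T=0$ satisfies $\mathbb E(-1)^{f+\mathrm{output}}<\varepsilon$.*

*Proof.* Suppose the correlation is at least $\varepsilon$. For $j=1,\dots,R$, we construct multisets $\mathcal Z_0,\dots,\mathcal Z_j$ of choices for $x_0,\dots,x_j$, and a set $\mathcal A_j$ of prefixes $(x_{R+1},\dots,x_{j+1})$. A *suffix* is an element of $\mathcal Z_0\times\dots\times\mathcal Z_j$. Each $\mathcal Z_i$ has size at most $s=Q/\delta^2$, and the following properties hold.

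1. $\mathcal A_j$ has density at least $2^{-\delta^2n_{j+1}/2}$.
2. For each prefix in $\mathcal A_j$, the correlation over a uniform suffix is at least $\varepsilon/2$.
3. For each suffix, the states of blocks $0,\dots,j$ after round $j$ are the same for all prefixes in $\mathcal A_j$.
4. For a uniform suffix, $\sigma_j$ is within total variation distance $(j-1)\delta$ of uniform.

**Base case.** Let $\mathcal Z_0$ and $\mathcal Z_1$ each contain all $Q$ entries, so $\sigma_1$ is uniform. At least an $\varepsilon/2$ fraction of prefixes have correlation at least $\varepsilon/2$.

In round one, a scan depends on the scanning position only through its index and symbol. For every position of blocks $0$ and $1$, and every value of its own block, record the register at the end of the prefix. This record has at most $2Q\ell B$ bits. Let $\mathcal A_1$ consist of the prefixes just chosen that have the most common record.

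Property 3 follows. So does property 1, since (5) gives
$$2Q\ell B+\log(2/\varepsilon)\le\delta^2Q\lambda/2.$$

**Choosing the next tables.** Suppose the properties hold for some $j<R$, and put $n=n_{j+1}$. Draw $s$ independent uniform copies of $x_{j+1}$. Let $\mathcal A'$ contain the shorter prefixes that extend to a member of $\mathcal A_j$ with every copy. By Jensen's inequality, its expected density is at least
$$\big(2^{-\delta^2n/2}\big)^s=2^{-nQ/2}.$$

Call the copies *balanced* if the empirical distribution of their $ns$ address–entry pairs is within total variation distance $\delta$ of uniform on $[n]\times[Q]$. Hoeffding's inequality and a union bound over subsets of $[n]\times[Q]$ show that balance fails with probability at most
$$2^{nQ}e^{-2\delta^2ns}\le2^{-nQ}.$$
So some balanced choice gives $\mathcal A'$ density at least $2^{-nQ/2}-2^{-nQ}\ge2^{-nQ}$. Take this choice as $\mathcal Z_{j+1}$.

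Property 2 holds throughout $\mathcal A'$ by averaging over the copies. If $\sigma_j$ were uniform, balance would put $\sigma_{j+1}$ within $\delta$ of uniform. The triangle inequality therefore gives property 4.

**Fixing one more round.** We now fix all registers at the end of the shorter prefix, for rounds $1,\dots,j+1$ and all suffixes.

The positions of block $j+1$, over its $s$ choices, contribute at most $\ell ns$ scans per round.

Consider a position in block $i\le j$. By property 3 and causality, its states through round $j$ depend only on the choices of $x_i,\dots,x_j$. They do not depend on the prefix in $\mathcal A'$ or on the copy in $\mathcal Z_{j+1}$. Block $i$ therefore contributes at most
$$\ell n_is^{j-i+1}\le\ell ns$$
distinct scans per round, where we used $s\le Q\lambda$.

There are $j+2\le2R$ blocks and at most $R$ rounds. So the registers form a record of at most $2R^2B\ell ns$ bits, which is a function of the shorter prefix. Let $\mathcal A_{j+1}$ be the part of $\mathcal A'$ with the most common record.

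The record and the suffix determine all states of the suffix through round $j+1$, which is property 3. Property 1 follows from
$$nQ+2R^2B\ell ns\le3R^2B\ell nQ/\delta^2\le\delta^2nQ\lambda/2=\delta^2n_{j+2}/2.$$

**The contradiction.** At stage $R$, the output depends only on the suffix as long as $x_{R+1}\in\mathcal A_R$. Put $n=n_{R+1}$ and
$$w_\sigma=\mathbb E_{\mathrm{suffix}}\big[(-1)^{\mathrm{output}}\,\mathbf 1_{\sigma_R=\sigma}\big].$$
Let $w'_\sigma$ be $w_\sigma$ clipped to $[-1/n,1/n]$. By property 4, $\sum_\sigma|w_\sigma-w'_\sigma|\le R\delta\le\varepsilon/4$. By property 2, every table in $\mathcal A_R$ satisfies
$$\sum_\sigma w'_\sigma(-1)^{x_{R+1}[\sigma]}\ge\varepsilon/4\ge\delta.$$
Hoeffding's inequality bounds the density of such tables by $e^{-\delta^2n/2}$. This contradicts property 1. ∎

### C.2 Encoding the tables in the grammar

*Proof of Theorem 2.* Take $R=3L$, $B=3W$ and $\ell=\lceil\log N\rceil+3$. Then $\lambda\le(LW/\varepsilon)^{O(1)}$ and $n_{R+1}=\lambda^{R(R+1)}$. For large $C$, the hypothesis gives $N\ge2\ell n_{R+1}+6$. In particular, $(R+1)b+3\le\ell$.

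We describe a program in execution order. The input word is its reversal. A rightmost derivation executes the program, with the nonterminals as its stack and the start symbol $Z_0$ at the bottom.

Represent $x_j$ by a complete tree of conditionals of depth $\log n_j$, which pops an address. For $j\le R$, each leaf restores that address and then pushes the corresponding entry. For $j=R+1$, a leaf pushes only its entry. Each conditional uses three symbols, so table $j$ occupies at most $\ell n_j$ symbols.

After table $j\le R$, the stack holds $\sigma_j$ above the bottom symbol. After table $R+1$, it holds just $f$ above that symbol. Append $0\,\mathtt i\,\mathtt e\,0^k\,\mathtt f$, which leaves the stack unchanged, and then $\mathtt i\,\mathtt i$. Choose $k$ to make the length $N$.

The last two instructions empty the stack exactly when $f=0$. Hence the reversed program belongs to $\mathsf{Stack}$ exactly when $f=0$. The appended instructions lie at the front of the word and can be included in $X_{R+1}$. Lemmas 1 and 6 complete the proof. ∎

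## D Proofs for Nearest Neighbors

*Proof of Theorem 3.* For stored vectors of equal weight, minimizing distance is the same as maximizing the inner product with the query. We use the fact that Lemmas 5 and 6 place no bound on the length of the first block.

**Chain of thought.** Start from the forest of Lemma 5(a). Give each edge two coordinates, on which the query is $1$ if the edge is selected and $0$ otherwise. List these coordinates deepest level first. Precede them by $2R-1$ coordinates where the query is $1$, and follow them by one where it is $0$.

For each leaf with bit $1$, store with label $1$ the vector supported on the $2R$ coordinates of its path. Also store, with label $0$, a reference vector supported on the $2R$ extra coordinates.

The reference has inner product $2R-1$ with the query. A path vector has inner product $2R$ if all its edges are selected, and at most $2R-2$ otherwise. So the nearest label answers the forest problem.

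If $d\ge n_0k_R$, repeat the reference to obtain $d$ stored vectors, and add leading zero coordinates to reach dimension $d$. The stored vectors and the fixed initial part of the query form $X_R$. Each other block has length $2n_{j+1}$. The encoding is admissible, so Lemma 5(a) forces $d<n_0k_R$. This is the first claim.

**Depth.** Start from stacked lookup. The query lists $x_R,\dots,x_0$, with each bit $c$ written as $(c,1-c)$.

A candidate $\sigma\in\{0,1\}^{(R+1)b}$ for $\sigma_R$ prescribes one address and its entry in each of these tables. Store the vector whose $(R+1)b$ ones assert these entries, with label $x_{R+1}[\sigma]$. By induction over the lookups, it is contained in the query exactly when $\sigma=\sigma_R$. The nearest label is therefore $f$.

If $d\ge\ell n_{R+1}$, pad with repeated vectors and leading zeros. Block $j\le R$ has length $2bn_j\le\ell n_j$, so Lemma 6 applies with $\varepsilon=1$. Hence $d<\ell n_{R+1}\le(LW)^{CL^2}$. ∎

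*Proof of Corollary 4.* In both constructions, the answer is $1$ exactly when some vector with label $1$ is contained in the query. Write those vectors in reverse, with $\#$ on both sides of each, followed by a marker $\diamond$ and the query. The containment condition is then membership in the language of the linear grammar
$$S\to0S\mid1S\mid\#S\mid\#A,\qquad A\to0A0\mid0A1\mid1A1\mid\#E,\qquad E\to0E\mid1E\mid\#E\mid\diamond.$$
The word has length at most $(d+2)^2$, and leading copies of $\#$ extend it to any larger fixed length. Only the first block has changed. Lemmas 5 and 6 therefore apply as before, with $d=\lfloor\sqrt N\rfloor-2$. ∎
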